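# A Coding Theorem for Learnable Hyperedge-Replacement Graph Grammars

Claude

*Autonomous unpublished manuscript*

**Keywords:** hyperedge-replacement grammars, identification in the limit, growth rates, descriptional complexity

## Abstract

A hyperedge-replacement (HR) grammar is $k$-HR if every rule contains a terminal and no terminal label occurs more than $k$ times. This bound was introduced to make graph languages learnable from positive data. We ask how large $k$ must be for a given HR language $L$ without isolated or external nodes.

Counting shows that $k$ is at least the growth rate $\lambda$ of $L$. We show that, if attachment and external nodes may repeat, a learnable class nearly attains this bound. Whenever $k\ge4$ and $k>\lambda+1$, one of its grammars generates all but finitely many members of $L$, and no other connected hypergraph. For connected hypergraphs with one label and non-integral $\lambda>2$, the least possible $k$ is exactly $\lceil\lambda\rceil+1$.

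## 1. Introduction

Costa Florêncio (2009) argued that the $k$-HR languages have finite elasticity, and hence are identifiable in the limit. This paper determines how much a learner gives up by fixing $k$. A $k$-HR language has growth rate at most $k$, and our main result is an approximate converse. It allows repeated nodes in rules, omits finitely many hypergraphs, and may add disconnected ones. On these terms, every HR language without isolated or external nodes and of growth rate below $k-1$ has a $k$-HR grammar with two nonterminals, provided $k\ge4$. The size, rank and ambiguity of the original grammar play no part in the bound.

No hypergraphs need to be added if the language contains the single edges and is closed under subhypergraphs and disjoint unions. For example, generating all but finitely many directed graphs of tree-width at most $w$ without isolated nodes takes $k=\Theta(w/\log w)$.

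Repetitions also affect learnability. When they are unrestricted, the $k$-HR languages have a limit point, already for $k=1$ and three labels. We therefore prove the main result for a learnable subclass, the *tame* grammars, which includes the repetition-free ones.

### 1.1. Graph Grammars

HR grammars are treated in (Habel, 1992) and (Engelfriet, 1997). Pshenitsyn (2020) gives a normal form with one terminal per rule. It yields $k$-HR grammars, but with $k$ depending on the grammar one starts from. We know of no earlier bound in terms of growth.

Several of our tools have precedents. Engelfriet and Heyker (1991) relate HR grammars to tree-walking transducers. Pshenitsyn (2025) uses repeated nodes to simulate transformation monoids, and shows that they raise the complexity of uniform membership from NP to EXPTIME. Crespi Reghizzi and San Pietro (2019) use block codes to make the alphabet of a Chomsky–Schützenberger representation independent of the grammar. Our theorem is also analogous to the lower-entropy factor theorem of Boyle (1983) in symbolic dynamics. In our setting the code must fit inside a branching derivation, spend one rule per edge, and be decoded by hyperedge replacement alone.

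## 2. HR Grammars and HR Languages

Fix a finite alphabet $T$ of terminal labels, each of positive rank. A hypergraph has nodes, labelled hyperedges (*edges*, for short) and a list of external nodes. Each edge is attached to a list of nodes whose length is the rank of its label. As in (Engelfriet, 1997), **these lists may contain repetitions**. Isomorphic hypergraphs are identified. A *free edge* is a hypergraph, or a component of one, consisting of one edge and its pairwise distinct nodes.

A rule $A\to R$ replaces an $A$-labelled edge by $R$, identifying its $i$th attachment node with the $i$th external node of $R$. The start symbol $S$ has rank $0$, so members of languages have no external nodes. A grammar is *$k$-HR* if every right-hand side contains a terminal edge, and each label of $T$ occurs at most $k$ times in all right-hand sides together.

A grammar is *repetition-free* if neither the external lists of its rules nor the attachment lists of its nonterminal edges contain repetitions. Every HR grammar with a start symbol of rank $0$ has a repetition-free equivalent (Engelfriet, 1997, Theorem 3.15). This conversion need not preserve $k$.

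### 2.1. Growth rates

The Parikh vector $v\in\mathbb N^T$ of a hypergraph counts its terminal edges by label. Write $n=|v|$ for the sum of its entries and $\binom nv$ for the multinomial coefficient.

**Definition 1.** Let $L$ be a language without isolated nodes, and let $N_L(v)$ be the number of its members with Parikh vector $v$. The *growth rate* of $L$ is
$$\lambda(L)=\limsup_{|v|\to\infty}\left(N_L(v)\Big/\binom{|v|}{v}\right)^{1/|v|}.$$

For one label, this is the usual exponential growth rate by number of edges. For strings, represented as directed labelled paths, it is at most $1$.

### 2.2. Derivations

We first show that any local way of connecting the edges of a derivation can be implemented without extra rules. Trees have *vertices*, and hypergraphs have *nodes*.

Let $\Omega$ be a finite set of symbols of arity at most two. Each symbol carries either one label from $T$ or none. Some of the labelled symbols are *root symbols*. An *$\Omega$-tree* is a finite ordered tree over $\Omega$ with a root symbol at its root and nowhere else.

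Let $J$ be a finite set containing the integers from $1$ to the largest rank in $T$. A *slot* of a tree $\tau$ is a pair $(x,j)$ of a vertex and an element of $J$. It is a *port* if $x$ carries a label and $j$ is one of the tentacle numbers of that label.

**Definition 2.** A *wiring* assigns to each $\Omega$-tree $\tau$ an acyclic partial map $f$ on its slots. It is *local* if, for some fixed $D$, the index $j$ and the ball of radius $D$ around $x$ determine whether $f(x,j)$ is defined and determine its value, a slot in that ball. Balls include the symbols and the order of children.

Thus $f$ is a forest directed towards its sinks. It defines a hypergraph $H(\tau)$ with one edge for each labelled vertex of $\tau$. The nodes are the trees of $f$ that contain a port, and tentacle $j$ of edge $x$ is attached to the tree containing $(x,j)$. There are no isolated nodes.

**Lemma 1.** *For every local wiring there is an HR grammar with nonterminals $S,X$ and one rule per symbol, in which the derivation $\tau$ yields $H(\tau)$. The rule for a symbol $\sigma$ has left-hand side $S$ if $\sigma$ is a root symbol, and $X$ otherwise. Its edges are one $X$-edge per child, and one terminal edge with the label of $\sigma$ if $\sigma$ has a label.*

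*Proof.* We shall identify each configuration of a tree-walking automaton with its successor. Unused configurations must not survive as isolated nodes, so we first replace $f$ by a total map.

*Step 1.* Order the $f$-predecessors of each slot by a fixed order on their relative positions and indices. Introduce elements $\mathrm{up}(s)$, $\mathrm{in}(s)$, $\mathrm{out}(s)$ for each slot $s$, and $\mathrm{home}(x)$ for each vertex $x$. These are the slots for a larger finite index set $J'$. Define a map $g$ on them by taking the first applicable alternative.

- $\mathrm{up}(s)$ goes to $\mathrm{in}(s)$ if $s$ is a sink; otherwise to $\mathrm{up}(f(s))$.
- $\mathrm{in}(s)$ goes to $\mathrm{up}(s)$ if $s$ is a port; to $\mathrm{in}(s')$ if $s$ has a first predecessor $s'$; otherwise to $\mathrm{out}(s)$.
- $\mathrm{out}(s)$ goes to $\mathrm{home}(x)$ if $s$ is a sink at vertex $x$; to $\mathrm{in}(s')$ if $s'$ is the next predecessor of $f(s)$ after $s$; otherwise to $\mathrm{out}(f(s))$.
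- $\mathrm{home}(x)$ goes to $\mathrm{up}(x,1)$ if $x$ is the root; otherwise to $\mathrm{home}(y)$ for the parent $y$ of $x$.

The map $g$ is local. It climbs to a sink and then searches depth-first for a port. A search that fails goes on to the first port of the root. Hence every orbit meets $\mathrm{up}(p)$ for some port $p$.

Consider a tree of $f$ that contains a port, and let $p$ be its first port in depth-first order. For every slot $s$ of this tree, $\mathrm{up}(s)$ leads to $\mathrm{up}(p)$. The latter lies on a cycle involving only slots of this tree. So the weak components of $g$ correspond bijectively to the nodes of $H(\tau)$, and for each port $p'$ the component of $\mathrm{up}(p')$ corresponds to the tree containing $p'$.

*Step 2.* We evaluate $g$ by an automaton with a finite state set $Q\supseteq J'$. For each symbol and state it has an instruction of one of two forms:

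- $(i,q)$: go to child $i$ in state $q$, where $i=0$ means staying put;
- $(q_1,q_2)$: go to the parent, in state $q_i$ if the current vertex is child $i$. Root symbols do not use this form.

Started in a state of $J'$, the automaton explores the relevant ball and records what it sees. It then walks to the value of $g$, and only there enters a state of $J'$ again. This takes a bounded number of steps.

As the states outside $J'$, take the histories of these explorations. Let every instruction not yet specified be to stay put and enter the state $\mathrm{home}$. Each step then lengthens the history or enters $J'$. So every configuration reaches one with a state in $J'$, and the first-return map on these is $g$. The weak components of the configuration graph therefore correspond to those of $g$.

*Step 3.* Give $X$ one tentacle for each element of the disjoint union $Q\sqcup Q^2$. For a symbol $\sigma$ of arity $m$, begin with the nodes $(i,q)$, where $0\le i\le m$ and $q\in Q$.

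If $\sigma$ is not a root symbol, add the nodes $(q_1,q_2)\in Q^2$. In that case external position $q$ is the node $(0,q)$, and external position $(q_1,q_2)$ is the node of that name.

Attach tentacle $q$ of the $i$th $X$-edge to $(i,q)$, and its tentacle $(q_1,q_2)$ to $(0,q_i)$. Attach tentacle $j$ of the terminal edge, if any, to $(0,q)$, where $q\in J'$ is the state representing $\mathrm{up}(\cdot,j)$.

With these rules, the nodes derived by $\tau$ are exactly the configurations on $\tau$. Moreover, each instruction is the name of the node representing the successor configuration. Finally, in the rule for $\sigma$, identify each $(0,q)$ with the node named by the instruction for $(\sigma,q)$. The derived nodes become the weak components of the configuration graph, so the yield is $H(\tau)$. ∎

## 3. Learnability

A class is *identifiable in the limit* (Gold, 1967) if some computable learner, given any enumeration of a language in the class, eventually settles on a grammar for that language. A *limit point* of a class is a member that is the union of a strictly increasing infinite chain of members. No class with a limit point is identifiable.

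**Proposition 1.** *If repetitions are allowed and $k|T|\ge3$, the $k$-HR languages over $T$ have a limit point.*

*Proof.* Take a unary root symbol, a binary symbol and a nullary symbol. Label them using no label more than $k$ times. For $2\le m\le\infty$, define a wiring that sends the first port of the root to the first port of its child $y$ exactly when:

- $y$ is binary, its left child is a leaf, and its right child is not;
- the tree has at most $m$ binary vertices.

Elsewhere the wiring is undefined. For each $m$ it is local, so Lemma 1 gives a $k$-HR language $L_m$.

A tree with $n$ binary vertices yields either a fixed disjoint union $D_n$ of $2n+2$ free edges, or a fixed hypergraph $D'_n$ with one node fewer. The first condition can fail for every $n$, and it can hold exactly when $n\ge2$. Hence
$$L_m=\{D_n:n\ge0\}\cup\{D'_n:2\le n\le m\},$$
and $L_\infty$ is a limit point. ∎

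Costa Florêncio (2009) states no restriction on repetitions or ranks. Proposition 1 shows that Corollary 1 of that paper needs one. Its proof takes the relation between yields and derivation trees to be finite-valued. This is true for repetition-free grammars. With repetitions, one hypergraph can have derivations using nonterminals of arbitrarily large rank.

### 3.1. Finite elasticity

A class has *finite elasticity* if there are no infinite sequences of objects $H_n$ and languages $L_n$ in the class with $H_0,\dots,H_{n-1}\in L_n$ and $H_n\notin L_n$ for all $n$. An effectively enumerable class of grammars with uniformly decidable membership is identifiable if its languages have finite elasticity (Wright, 1989; Motoki et al., 1991).

**Definition 3.** Let $\|H\|$ be the total number of nodes and edges of $H$. A $k$-HR grammar is *tame* if every nonterminal used in a derivation of a terminal hypergraph $H$ from $S$ has rank at most $\|H\|$.

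Repetition-free $k$-HR grammars are tame. The next proof adapts the argument for boundedly many rules in (Shinohara, 1994).

**Proposition 2.** *For every $k$, the tame $k$-HR languages over $T$ have finite elasticity and are identifiable in the limit.*

*Proof.* A derivation of $H$ has at most $\|H\|$ steps. So membership is uniformly decidable. Tameness is decidable too, since only derivations shorter than the largest rank can violate it.

A grammar has at most $k|T|$ rules, so we may name its useful nonterminals from a fixed finite set. Consider a rule used to derive $H$ in a tame grammar. It has at most $\|H\|$ edges, because each nonterminal edge yields a terminal one. Its nonterminals have rank at most $\|H\|$, and it has at most $\|H\|$ isolated internal nodes. Thus only finitely many such rules exist for each $H$.

Suppose that $H_n$ and $L(G_n)$ violate finite elasticity. By the pigeonhole principle, we can successively choose sets of rules $P_i$, each sufficient to derive $H_i$, such that infinitely many $G_n$ contain $P_0\cup\dots\cup P_i$. These unions have at most $k|T|$ elements, so they stabilize. Some $G_n$ then contains every $P_i$ and generates $H_n$, a contradiction. ∎

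## 4. Learnable classes

The following lower bound holds with or without repetitions, and does not assume tameness.

**Proposition 3.** *Let $L$ have no isolated nodes, and suppose that a $k$-HR language contains all but finitely many members of $L$. Then $k\ge\lambda(L)$. If $|T|=1$ and all members of $L$ are connected, then $k\ge\lambda(L)+1$.*

*Proof.* Name the terminal occurrences in the grammar by pairs $(a,j)\in T\times\{1,\dots,k\}$, and order the edges of each rule. Traverse a derivation tree in preorder, listing the terminal occurrences of each rule met. Every rule has at least one, so the resulting word determines the sequence of rules, and hence the tree. At most $\binom nv k^n$ words belong to the Parikh vector $v$. This proves the first claim.

Since $S$ has rank $0$, using an $S$-rule below the root disconnects the yield. With one label, the rules below the root of a derivation of a connected hypergraph therefore draw on at most $k-1$ occurrences. For $n>k$, at most $k(k-1)^n$ connected hypergraphs with $n$ edges are generated. ∎

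Tame grammars come within an additive constant of this bound.

**Theorem 1.** *Let $L$ be an HR language without isolated nodes, and let $k\ge4$ satisfy $k>\lambda(L)+1$. There is a tame $k$-HR grammar $G$, with repetitions and two nonterminals, such that:*

1. *$L(G)$ contains all but finitely many members of $L$;*
2. *every member of $L(G)\setminus L$ is disconnected and has no isolated nodes, and each of its components is a free edge or a subhypergraph of a member of $L$.*

The theorem is trivial for finite $L$, so let $L$ be infinite. Put $r=k-1$ and fix $\rho$ with $\lambda(L)<\rho<r$. We cut the members of $L$ into large blocks, encode each block by a piece of derivation with the same Parikh vector, and decode by Lemma 1.

### 4.1. Blocks

The blocks must be large while having boundedly many neighbours. They are counted as hypergraphs, so ambiguity of the original grammar does no harm.

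**Lemma 2.** *There are finitely many ranked symbols $\theta$, languages $L_\theta$ and a constant $c$ with the following properties. One symbol $\theta_0$ has $L_{\theta_0}=L$. Every member of every $L_\theta$ is a subhypergraph of a member of $L$, equipped with distinct external nodes. For every $B\ge1$ there is a finite set $P_B$ of repetition-free rules with the symbols $\theta$ as nonterminals such that:*

- *(a) each rule has at most three nonterminal edges and $n$ terminal edges, where $B\le n<5B$;*
- *(b) if $\theta\to R$ is a rule, replacing each nonterminal edge of $R$ by a member of the language of its label gives a member of $L_\theta$;*
- *(c) every member of $L$ with at least $B$ edges is derivable from $\theta_0$;*
- *(d) at most $c\,n^c\binom nv\rho^n$ rules have Parikh vector $v$, even when all orderings of their nonterminal edges are counted separately.*

*The constant $c$ does not depend on $B$.*

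*Proof.* Take a repetition-free grammar for $L$. Split its rules, using fresh nonterminals, until each has at most two nonterminal edges and at most one terminal edge. Rules without terminals are permitted here.

A *segment* is a nonempty connected set $K$ of vertices in a complete derivation tree from $S$, such that at most one vertex outside $K$ has its parent in $K$. That vertex, if present, is the *hole*. Let $H_K$ consist of the nodes and terminal edges of the right-hand sides applied in $K$. It is a subhypergraph of the yield, and its number of edges is the *weight* of $K$.

List the attachment nodes of the edge replaced at the top of $K$, followed by those of the edge replaced at the hole. The external nodes of $H_K$ are this list with repeats deleted. No other node of $H_K$ occurs in a right-hand side applied outside $K$.

The *type* $\theta(K)$ records the nonterminal at the top, the nonterminal at the hole if there is one, and which entries of the list coincide. There are finitely many types. Let $L_\theta$ consist of all $H_K$ with $K$ of type $\theta$, and let $\theta_0$ be the type of whole derivation trees. We use the following exchange property. Substituting a segment $K'$ for a segment $K$ of the same type gives another derivation tree, whose yield has $H_{K'}$ in place of $H_K$.

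Now let $K$ have weight at least $B$. Choose a lowest $z\in K$ for which the part $K_z$ of $K$ at or below $z$ has weight at least $B$. This weight is at most $2B-1$. Remove $K_z$ from $K$. If $K$ has a hole that is not below $z$, also remove the lowest common ancestor $y$ of $z$ and the hole.

At most three components remain, and each is a segment. Indeed, if only $K_z$ is removed, the remainder is empty or has hole $z$. Otherwise the possible components have as their holes $y$, $z$ and the hole of $K$, respectively.

Let $K_1,\dots,K_h$ be the components of weight at least $B$. Obtain $R$ from $H_K$ by replacing the edges and internal nodes of each $H_{K_i}$ with one edge labelled $\theta(K_i)$, attached to its external nodes. Let $P_B$ consist of all rules $\theta(K)\to R$ obtained in this way.

The number of terminal edges of $R$ lies between $B$ and $(2B-1)+1+3(B-1)<5B$, which gives (a). Exchanging the $K_i$ for segments of the same types preserves the type of $K$, since it merges no nodes of $R$. This gives (b). Induction on weight shows that $\theta(K)$ derives $H_K$, which gives (c).

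For (d), fix for each type one segment of that type, inside a fixed derivation tree. Let $c_0$ bound the number of edges in the yields of these trees. Given a rule $\theta\to R$, fill its nonterminal edges using the fixed segments. By (b), the result can be exchanged for the fixed segment of type $\theta$. We obtain $H\in L$ that contains the nodes and terminal edges of $R$ and has Parikh vector $v+u$, with $|u|\le4c_0$.

Since $L$ has no isolated nodes, each node of $R$ is external or attached to an edge of $R$. The rule is therefore determined by $H$, the added edges, at most four types, and at most four lists of nodes of bounded length. For given $H$ these data admit polynomially many choices in $n$. Finally, there are boundedly many $u$, and for a constant $c_1$,
$$N_L(v+u)\le c_1\binom{n+|u|}{v+u}\rho^{n+|u|}\le c_1(n+|u|)^{|u|}\binom nv\rho^{n+|u|}.$$
None of these estimates involves $B$. This proves (d), and with (a) it shows that $P_B$ is finite. ∎

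From now on, each rule of $P_B$ comes with an order on its nonterminal edges, and all orders are included.

### 4.2. Codewords

Let $\Sigma$ consist of one nullary symbol, one binary symbol and $r-2\ge1$ unary symbols.

**Lemma 3.** *There are at least $r^{n-2}/n^2$ trees over $\Sigma$ with $n$ vertices.*

*Proof.* Give each symbol the value of its arity minus one. By the cycle lemma, the number of trees is $1/n$ times the number of words of length $n$ and total value $-1$.

The values are symmetric about zero. So if $c_j$ words of length $m$ have value $j$, the number of words of length $2m$ and value zero is $\sum_jc_j^2\ge r^{2m}/(2m+1)$. Take $m=\lfloor(n-1)/2\rfloor$. Append the nullary symbol and, if $n$ is even, a unary symbol. ∎

Let $\Omega$ consist of:

- the symbols $(a,\sigma)\in T\times\Sigma$, with label $a$ and the arity of $\sigma$;
- for each $a\in T$, a binary root symbol with label $a$;
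- an unlabelled binary symbol $\circ$, which will serve to make the grammar tame.

Consider a rule in $P_B$ with $h$ nonterminal edges and Parikh vector $v$, and put $n=|v|$. Form a left-branching binary comb over $T\times\Sigma$ with $5+h$ leaf positions. Fill the first five with trees over $T\times\Sigma$, called *payloads*, each with fewer than $B$ vertices. Leave the last $h$ positions open. If $h\ge1$, the last open position is the right child of the top vertex. There are three kinds of pattern.

- A *plain* pattern is such a comb with one unary vertex added above it.
- A *spine* pattern, for $h\ge1$, is such a comb with its top symbol replaced by $\circ$.
- A *root* pattern, for $h\ge1$, is such a comb with its top symbol replaced by a root symbol.

In every case, between $4$ and $8$ labelled vertices lie outside the payloads. If $B\ge13$, then $B\le n<5B$ allows us to choose five payload sizes in $[1,B-1]$ so that exactly $n$ vertices are labelled. By Lemma 3, the number of patterns of each applicable kind with Parikh vector $v$ and $h$ open positions is at least
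$$\binom nv\frac{r^{n-18}}{n^{10}}.$$
Since $\rho<r$, we can fix $B\ge13$ so that this exceeds the bound in Lemma 2(d) for all $n\ge B$.

We can thus assign pairwise distinct patterns, the *codewords*, as follows. Every rule receives a plain codeword. Every rule with $h\ge1$ also receives a spine codeword, and a root codeword if its left-hand side is $\theta_0$. Each codeword has the Parikh vector of its rule, and its open positions correspond in order to the nonterminal edges. Fix a label-preserving bijection between its labelled vertices and the terminal edges of the rule.

### 4.3. Decoding

*Proof of Theorem 1.* In an arbitrary $\Omega$-tree $\tau$, mark the root, every $\circ$-vertex, and every unary vertex whose subtree has at least $B$ vertices. Cutting above the marked vertices divides $\tau$ into *cells*. We view a cell as a pattern with open positions where its child cells begin.

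Call a cell *active* if it is a codeword and one of the following holds:

- it is the root cell;
- its parent cell is a codeword, and the corresponding nonterminal edge of the parent's rule is labelled with the left-hand side of its own rule.

*The wiring.* Choose $J$ large enough to contain, besides the tentacle numbers, a separate name for each node of each right-hand side in $P_B$. The nodes of the rule of an active cell then have slots at the top vertex of that cell. Define $f$ in two cases only.

- A port of an active cell points to the slot of the node to which the corresponding tentacle is attached in its rule.
- If a cell and its parent cell are both active, the slot of its $i$th external node points to the slot of the $i$th attachment node of the corresponding nonterminal edge in the parent.

This is a well-defined acyclic partial map, since external nodes in $P_B$ are distinct. Whether a vertex is marked can be seen within distance $B$, and codewords have at most $5B$ vertices. Hence the wiring is local.

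*The hypergraphs obtained.* If all cells are active, they spell a complete derivation from $\theta_0$. Its yield belongs to $L$ by Lemma 2(b), and equals $H(\tau)$.

In general, each maximal connected set of active cells spells a partial derivation from some $\theta$. Filling its remaining nonterminal edges gives a member of $L_\theta$, again by Lemma 2(b), and merges no nodes. So this set of cells contributes to $H(\tau)$ a subhypergraph of a member of $L$. Different sets contribute disjoint parts. Every labelled vertex of an inactive cell contributes a free edge.

Suppose that some cell is inactive. If it has a labelled vertex, $H(\tau)$ contains a free edge and at least one other edge. Otherwise the cell is a single $\circ$, and the edges below it are separated from the edge of the root. In both cases $H(\tau)$ is disconnected. So every $H(\tau)$ outside $L$ has the form required in (2).

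*The grammar.* Apply Lemma 1, and let $\ell$ be the rank of $X$. In every $S$-rule, expand the rightmost $X$-edge by the $\circ$-rule $\ell$ times in succession. Then discard the $\circ$-rule, and call the result $G$.

The derivations of $G$ correspond to those $\Omega$-trees whose $\circ$-vertices are exactly the $\ell$ vertices following the root on the rightmost branch. Thus (2) holds. Each rule has exactly one terminal edge, and each label occurs $r+1=k$ times. Every generated hypergraph has more than $\ell$ edges, so $G$ is tame.

*Encoding.* Derivations over $P_B$ have branching at most three and fewer than $5B$ terminal edges per rule. Only finitely many hypergraphs without isolated nodes have a given number of edges. By Lemma 2(c), all but finitely many $H\in L$ therefore have a derivation containing a path of $\ell+2$ vertices from the root. Reorder nonterminal edges so that this path always takes the last child.

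Replace the root of this derivation by its root codeword, the next $\ell$ vertices of the path by their spine codewords, and all other vertices by their plain codewords. The resulting tree $\tau$ corresponds to a derivation of $G$.

The top of each plain codeword is marked, since that codeword has at least $B$ vertices. Every other unary vertex lies in a payload and is unmarked. The cells of $\tau$ are thus exactly the inserted codewords. All are active, so $H(\tau)=H$. This proves (1). ∎

### 4.4. Optimal bounds

Call a language without isolated nodes *closed* if it contains the free edge of each label, and is closed under disjoint unions and under subhypergraphs without isolated nodes.

For a closed language $L$, let $\kappa(L)$ be the least $k$ for which some $k$-HR language is a cofinite subset of $L$. For a language $L$ of connected hypergraphs, let $\kappa(L)$ be the least $k$ for which the connected members of some $k$-HR language form a cofinite subset of $L$. Repetitions are allowed in both cases.

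**Corollary 1.** *Let $L$ be an HR language without isolated nodes that is closed or consists of connected hypergraphs, and put $\lambda=\lambda(L)$. Then*
$$\lambda\le\kappa(L)\le\max\{4,\lfloor\lambda\rfloor+2\}.$$
*If $|T|=1$ and $\lambda>2$ is not an integer, then $\kappa(L)=\lceil\lambda\rceil+1$. The upper bounds are attained by tame grammars, and hence within classes identifiable from positive data.*

*Proof.* If $L$ is closed, condition (2) of Theorem 1 forces $L(G)\subseteq L$. Everything now follows from Theorem 1 and Propositions 2 and 3, except the bound $\kappa(L)\ge\lambda+1$ for closed $L$ with one label and $\lambda>2$.

Let $C$ be the set of connected members of $L$, of which $c_n$ have $n$ edges. The generating function of $L$ is dominated by $\prod_{n\ge1}(1-z^n)^{-c_n}$. This converges whenever $0\le z<1$ and $\sum c_nz^n<\infty$. Hence $\lambda\le\max\{1,\lambda(C)\}$, so $\lambda(C)=\lambda$. Apply Proposition 3 to $C$. ∎

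For example, every context-free language of nonempty strings, represented as paths, has $\kappa\le4$. Rooted forests, with edges directed away from the roots, have growth rate $2.955\ldots$ (Otter, 1948), so for them $\kappa=4$ exactly.

Let $\mathrm{TW}_w$ be the set of directed multigraphs with one label, no isolated nodes and tree-width at most $w$. For $w\ge1$ it is closed, and it is an HR language (Courcelle & Engelfriet, 2012).

**Corollary 2.** *$\kappa(\mathrm{TW}_w)=\Theta(w/\log w)$.*

*Proof.* By Corollary 1 it suffices to estimate the growth rate. Let $w$ be large and put $b=\lceil w\ln w\rceil$. All implicit constants are absolute.

*Lower bound.* Divide a directed path on $mw$ nodes into $m$ consecutive groups of $w$ nodes. Within each group, add edges on any $b$ of the $w^2$ ordered pairs. The result has tree-width at most $w$ and $m(b+w)-1$ edges. There are at least $(w^2/b)^{bm}$ choices.

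A choice is determined by its isomorphism type together with the node sequence of a Hamiltonian path. Each node has at most $w+1$ out-neighbours, so there are at most $mw(w+1)^{mw}$ such sequences. Therefore
$$\lambda(\mathrm{TW}_w)\ge\left(\frac{(w^2/b)^b}{(w+1)^w}\right)^{1/(b+w)}=\Omega(w/\log w).$$

*Upper bound.* We first derive the classical estimate for graphs with $m\le b$ edges and no isolated nodes. Choose a minimal set of edges covering all nodes, and write its size as $xm$, with $0<x\le1$. It forms a disjoint union of stars and single loops, for which there are $2^{O(m)}$ possibilities. The other $s=(1-x)m$ edges form a multiset drawn from at most $M=4x^2m^2$ ordered pairs.

For any $\Lambda\ge2$, the number of such multisets is at most
$$\Lambda^s(1-1/\Lambda)^{-M}\le\Lambda^se^{2M/\Lambda}.$$
Take $\Lambda=2+4x^2b$. Then $2M/\Lambda\le2m$, and
$$\Lambda^{1-x}=O\!\left(1+bx^2e^{-x\ln b}\right)=O(b/\ln^2b).$$
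So there are at most $(Cb/\ln^2b)^m$ graphs, for an absolute constant $C$.

A member of $\mathrm{TW}_w$ with $n\ge b$ edges has a binary tree decomposition of width at most $w$ with $O(n)$ bags, in which each edge is assigned its own bag containing its ends. Cut the tree into $O(n/b)$ connected parts of at most $b$ bags. Each part has at most $b$ edges and $b(w+1)$ nodes. The graph is determined by:

- the tree formed by the parts, and their numbers of nodes and edges;
- the isomorphism type of the graph formed by the edges of each part;
- for each two adjacent parts, their at most $w+1$ shared nodes, listed in both.

The first and third items allow $(bw)^{O(wn/b)}=2^{O(n)}$ choices. The second allows at most $(Cb/\ln^2b)^n$. Thus $\lambda(\mathrm{TW}_w)=O(b/\ln^2b)=O(w/\log w)$. ∎

The lower bounds in both corollaries apply in particular to repetition-free grammars. We do not know whether such grammars can attain the upper bounds.
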